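# Non-Vanishing Expressivity and Typical Generalization of Quantum Fourier Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the trainable layers of a quantum Fourier model are Haar random, the variance of each Fourier coefficient is exponentially small and is governed by the redundancy of its frequency. A circuit that fits data is therefore a rare exception. We ask what a typical exception computes, and show that redundancy no longer provides the answer. For every encoding and depth, the probability that an $n$-qubit model approximates a given non-vanishing function is $\exp(-\Theta(2^nk))$ at fixed depth and precision, where $k$ is the smallest rank to which the trainable layers can be reduced while still approximating it. For the Pauli, exponential and Golomb encodings we find the exact exponent. We deduce that a circuit drawn uniformly among those that fit a sample generalizes from $O(nk^2)$ points, and needs $\Omega(k)$, although it has $4^n$ parameters per layer. In particular, it learns from $O(n)$ points a family of sinusoids that every kernel method needs exponentially many points to learn.

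## 1 Introduction

Parameterized quantum circuits that load classical data through Hamiltonian evolution compute Fourier series in the data [2]. Mhiri et al. [1] showed that the encoding also shapes the coefficients. With random trainable layers, the variance of the coefficient $c_\omega$ grows with the *redundancy* $|R(\omega)|$, the number of ways in which the encoding generates $\omega$. With maximally expressive layers, all these variances are exponentially small in the number of qubits, which they call *vanishing expressivity*. They read the redundancy profile as an inductive bias, and point out that it is established only on average.

The redundancy law thus describes circuits whose output is essentially zero. Every circuit that fits a nontrivial dataset lies far in its tail. This suggests a question:

> Among the circuits that do not vanish, and in particular among those that fit a given dataset, what does a typical one compute?

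In this work we answer it for Haar-random layers. The controlling quantity is the *width* of a function, which is the number of Hilbert space dimensions that each trainable layer must transmit to compute it. Narrow functions occupy overwhelmingly more of the parameter space than wide ones, whatever the redundancies of their frequencies. This bias is strong enough that almost all circuits fitting a small sample from a narrow target also generalize.

Section 2 defines the model, the width and the typical fit. Section 3 states the results. Section 4 discusses kernels, classical surrogates and limitations, and Section 5 concludes. The proofs are in the appendices.

### Related Work

Average frequency profiles of random circuits are studied in [1, 3], the asymptotics of redundancies in [4], and their effect on gradients in [5]. Sulimov and Lehmann [6] bound the largest reachable coefficients. García-Martín et al. [7] show that one Haar-random layer applied to fixed input states gives a Gaussian process, and bound the tail of a single output. To our knowledge, the distribution of non-vanishing quantum Fourier models has not been determined.

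Uniform generalization bounds scale with the size of the spectrum [8] or the number of gates [9], and both can be exponential here. Gil-Fuster et al. [10] argue that non-uniform explanations are needed, and [11] gives PAC-Bayesian bounds in terms of norms of the learned channels. Closest to our learning theorem is the work of Buzaglo et al. [12], who prove that random interpolating classical networks generalize when the teacher is narrow. Their general bound asks for about $-\log\Pr[\text{teacher}]$ samples, which in our setting is of order at least $2^n$. We replace this factor by $n$.

Several ideas come from elsewhere. Large deviations have been used to describe feature learning in classical Bayesian networks [13, 14]. The log-determinant rate for a fixed corner of a single Haar matrix is known [15]. Our covering argument uses Maurey's sampling method layer by layer, as in [16]. Separations between quantum models and kernel methods appear in [17, 18], and we use the same kind of dimension count as [17]. The main new step is Theorem 2(a), which shows that all circuits outside an extremely small set are narrow.

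## 2 Framework

### 2.1 Quantum Fourier Model

Let $d=2^n$ and $L\ge1$. The encoding layers are

$$S_l(x)=\sum_\lambda e^{-i\lambda\cdot x}P_{l,\lambda},\qquad l=1,\dots,L,$$

where the $P_{l,\lambda}$ are the spectral projectors of a Hamiltonian, or of commuting Hamiltonians if $x$ is a vector. After a shift and a rescaling, the observable satisfies $\operatorname{Tr}O=0$ and $\|O\|\le1$. The two observables simulated in [1] then become

$$O_G=|0\rangle\langle0|-I/d,\qquad O_{\rm loc}=\tfrac1n\textstyle\sum_jZ_j .$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For any tuple $T=(T_1,\dots,T_{L+1})$ of contractions, meaning $\|T_l\|\le 1$, put

$$\psi_T(x)=T_{L+1}S_L(x)T_L\cdots S_1(x)T_1|0\rangle,\qquad f_T(x)=\langle\psi_T(x),O\psi_T(x)\rangle .$$

Changing one factor at a time gives

$$|f_T(x)-f_{T'}(x)|\le2\sum_l\|T_l-T'_l\|. \tag{1}$$

A quantum Fourier model (QFM) is the case of unitary layers. Throughout, $W$ denotes a tuple of independent Haar-random unitaries, and $f_W(x)=\sum_{\omega\in\Omega}c_\omega e^{i\omega\cdot x}$. The redundancy $|R(\omega)|$ counts the pairs of paths, each choosing one eigenbasis vector per layer, whose eigenvalue sums differ by $\omega$. For $L=1$ and $\omega\ne0$, it is shown in [1] that

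$$\operatorname{Var}[c_\omega]=\frac{\operatorname{Tr}O^2}{d^2-1}\cdot\frac{|R(\omega)|}{d(d+1)}. \tag{2}$$

Let $\kappa d$ be the largest multiplicity of an eigenvalue in any layer. The exponential and Golomb encodings have $\kappa=1/d$, and the Pauli encoding has $\kappa=\Theta(n^{-1/2})$.

### 2.2 Complexity measures for non-vanishing models

Fix an input distribution $\mu$, and write $\|g\|_\mu^2=\mathbb E_{x\sim\mu}|g(x)|^2$. We say that $T$ *has rank $k$* if every $T_l$ has rank at most $k$.

**Definition 1 (Width).** The width $w_\varepsilon(f)$ is the least $k\ge1$ such that $\|f-f_T\|_\mu\le\varepsilon$ for some $T$ of rank $k$. It is infinite if there is no such $T$.

For example, suppose that $O$ has eigenvalues $\pm1$. Let $\Omega'$ be the set of nonzero frequencies generated by two paths that use different basis vectors in every layer. For $L=1$ this is all of $\Omega\setminus\{0\}$. Sending an equal superposition along the two paths and recombining it shows that $\cos(\omega\cdot x)$ has width at most $2$ for every $\omega\in\Omega'$. Similarly, if the encoding consists of single-qubit gates, a circuit that acts on and measures only $q$ qubits has width at most $2^q$.

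A tuple of rank $k$ uses only the subspaces $P_{l,\lambda}\operatorname{ran}T_l$, each of dimension at most $k$. Multiplicities beyond $k$ therefore have no effect on which functions it can compute.

**Definition 2 (Cost).** The cost of a tuple, and of a set $\mathcal C$ of functions, is

$$J(T)=-\sum_{l=1}^{L+1}\log\det(I-T_l^\dagger T_l),\qquad J(\mathcal C)=\inf\{J(T):f_T\in\mathcal C\}.$$

**Definition 3 (Typical fit).** Let $f^*$ be a target with $|f^*|\le1$, and let $\hat\mu$ be the empirical distribution of $m$ independent samples from $\mu$. The typical fit at precision $\varepsilon$ is $W$ conditioned on $\|f_W-f^*\|_{\hat\mu}\le3\varepsilon$.

No regularizer or optimizer enters this definition. Any bias of the typical fit belongs to the architecture itself.

## 3 Main Results

We begin with one coefficient of a single-layer model. We then treat whole functions at any depth, first for arbitrary encodings and then with the exact exponent. Finally we condition on data.

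### 3.1 A single non-vanishing coefficient

**Theorem 1 (Redundancy-free tail of a Fourier coefficient).** Let $L=1$ and $O=O_G$. Consider any sequence of encodings, nonzero frequencies $\omega\in\Omega$ and amplitudes $a\le1/5$ such that $a^{3/2}/(\kappa\log(e/\kappa))\to\infty$. Then

$$\Pr\big[|c_\omega|\ge a\big]=(1-2\sqrt a)^{(2+o(1))d}.$$

The leading exponent depends on neither the frequency nor the encoding. For the exponential encoding, the variances (2) differ by factors of up to $2^{n-1}$. Yet all nonzero frequencies have the same tail exponent once $a\gg(n/2^n)^{2/3}$. For the Pauli encoding the same holds at every constant amplitude. The proof is in Appendix B.1.

### 3.2 Arbitrary encodings and depth

For $0<\varepsilon\le1$, call an integer $k$ *admissible* if $1\le k\le(\varepsilon/72L)^2d$.

**Theorem 2 (Probability is governed by width).** For every encoding, observable, input distribution and admissible $k$:

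**(a)** $\ \Pr[w_\varepsilon(f_W)>k]\le L\exp\left(-\dfrac{\varepsilon^2kd}{384L^2}\right)$.

**(b)** For every $T$ of rank $k$, $\ \Pr\big[\|f_W-f_T\|_\mu\le\varepsilon\big]\ge\dfrac12\left(\dfrac{\varepsilon}{24L}\right)^{2Lkd}$.

By the triangle inequality, any $f$ whose width $w_\varepsilon(f)$ is admissible satisfies

$$\frac12\left(\frac{\varepsilon}{24L}\right)^{2Ld\,w_\varepsilon(f)}\le\Pr\big[\|f_W-f\|_\mu\le2\varepsilon\big]\le L\exp\left(-\frac{\varepsilon^2d\,(w_{3\varepsilon}(f)-1)}{384L^2}\right).$$

Each unit of width thus costs a factor $e^{-\Theta(d)}$ in volume.

The idea behind (a) is to split the states entering a layer into their $k$ principal components and a remainder. The remainder has average weight at most $1/k$ in every direction. To extract a signal from it, the layer would have to be atypical in about $k$ directions at once. The principal components are selected by the earlier trainable layers, which is why the model can adapt its features to a target. The proof is in Appendix B.2.

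### 3.3 Encodings without macroscopic degeneracy

Let $\mathcal C^\delta$ be the set of functions within $\|\cdot\|_\mu$-distance $\delta$ of a member of $\mathcal C$.

**Theorem 3 (Exact exponent).** Fix $L$, $\delta\in(0,1]$ and $M>0$. Suppose that $\kappa\to0$, that $\operatorname{Tr}O^2/d\to0$, and that within each layer the functions $e^{-i\lambda\cdot x}$ are orthonormal under $\mu$. Then, uniformly over Borel sets $\mathcal C$,

$$\Pr[f_W\in\mathcal C]\le\exp\big(-d\min\{J(\mathcal C^\delta),M\}+o(d)\big),$$

$$\Pr[f_W\in\mathcal C^\delta]\ge\exp\big(-d\,J(\mathcal C)-o(d)\big)\qquad\text{if }J(\mathcal C)\le M.$$

The hypotheses hold for the Pauli, exponential and Golomb encodings, with $x$ uniform on $[0,2\pi)$ and with $O_G$ or $O_{\rm loc}$.

For $L=1$ and $O=O_G$ the cost has a closed form. Up to an error $1/d$, the model is $|g|^2$ with $g(x)=\sum_\lambda g_\lambda e^{-i\lambda\cdot x}$. The least cost of producing $g$ is

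$$-2\log\Big(1-\sum_\lambda|g_\lambda|\Big). \tag{3}$$

A Gaussian extrapolation of (2) would give a redundancy-weighted quadratic penalty. The true penalty is an unweighted $\ell_1$ norm, which favors sparse spectra. Both statements are proved in Appendix B.3.

### 3.4 Models conditioned on data

**Theorem 4 (Sample complexity of the typical fit).** There is a universal polynomial $p=p(L/\varepsilon)$ such that the following holds for every encoding, observable and input distribution.

**(a)** Suppose that $k=w_\varepsilon(f^*)\le d/p$ and

$$m\ge p\cdot\big(nk^2+\log(1/\delta)\big).$$

Then, for all samples outside a set of probability $\delta$, the typical fit is well defined and satisfies $\|f_W-f^*\|_\mu\le6\varepsilon$ with probability at least $1-e^{-d}$. If $L=1$, then $nk^2$ may be replaced by $nk$.

**(b)** Suppose that $f^*$ is a QFM of the same architecture and that $m\le d/p$. Then, for every sample, the typical fit has $w_\varepsilon(f_W)\le pm$ with probability at least $1-e^{-d}$. On this event its error exceeds $6\varepsilon$ whenever $m<w_{7\varepsilon}(f^*)/p$.

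Up to a constant factor in the precision, a realizable target is therefore learned from polynomially many samples exactly when it has polynomial width. For $L=1$ both bounds are linear in the width. The proof is in Appendices B.4 and B.5.

## 4 Discussing the inductive bias of fitted models

### 4.1 Kernels and overfitting

Mhiri et al. propose the redundancy profile as a sampling distribution for random Fourier features [19], on the assumption that a trained model inherits it. The typical fit does not inherit it, and no other kernel can take its place.

**Corollary 1 (Separation from kernel methods).** Take the exponential encoding, with weights $1,3,\dots,3^{nL-1}$, and $x$ uniform on $[0,2\pi)$. Let $O=Z_1$ or $O_{\rm loc}$, and $d\ge2p$.

1. For every $\omega\in\Omega'$, the typical fit learns $\cos(\omega x)$, in the sense of Theorem 4(a), from $p\cdot(4n+\log(1/\delta))$ samples.
2. Let $N=(3^n-1)^L/2$. Any method that outputs a linear combination of $m$ functions chosen without seeing the labels has mean squared error at least $\frac12(1-m/N)$, on average over these targets.

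*Proof.* The targets have width at most $2$, which gives the first claim. The $N$ functions $\sqrt2\cos(\omega x)$ with positive $\omega\in\Omega'$ are orthonormal. The squared norms of their projections onto a space of dimension $m$ therefore sum to at most $m$. ∎

The second claim covers Gaussian process regression with the redundancy kernel, and ridge regression on random Fourier features.

The first claim cannot come from a uniform generalization bound. Take $L=1$, $O=Z_1$ and an initial state that is flat in the eigenbasis. The encoded states then have mean squared overlap $1/d$. For $m=o(\sqrt d)$ they are nearly orthonormal with high probability, so the model can fit every labeling of the sample. Overfitting circuits exist, but they form at most a fraction $e^{-d}$ of the fitting ones.

### 4.2 Impact on dequantization

Although no kernel reproduces its bias, the typical fit has a short classical description. Theorem 4(b) and Lemma 5 give the following.

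**Corollary 2 (Classical surrogate).** In the setting of Theorem 4(b), with probability at least $1-e^{-d}$, the typical fit is within $2\varepsilon$ in $\|\cdot\|_\mu$ of a classical model. That model evaluates $\mathrm{poly}(L/\varepsilon)\,m$ phases $e^{-i\lambda\cdot x}$ and performs $\mathrm{poly}(L/\varepsilon)\,m^2$ further arithmetic operations.

These counts depend on neither the number of qubits nor the size of the spectrum. A learner that turns polynomially many samples into a function with no small classical approximation must therefore select highly atypical fitting circuits.

### 4.3 Limitations of the Framework

The results describe volumes in parameter space. They give no efficient way to sample the typical fit or to find its surrogate. They also do not describe gradient descent, so they are compatible with the slow training of low-redundancy frequencies observed in [1].

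We assume Haar-random layers. The 2-design assumption of [1] cannot control events of probability $e^{-\Theta(d)}$.

Theorem 3 excludes observables such as $Z_1$, for which only the order of the exponent is determined. For $L>1$, the sample complexity is located only between the width and its square. We have not optimized the polynomial $p$.

## 5 Conclusion

Quantum Fourier models with Haar-random layers have two inductive biases. Redundancy governs the exponentially small fluctuations of a random circuit. Width governs the circuits with a visible output, and decides when a typical fitting circuit generalizes. It remains open how deep a circuit of local gates must be for the second bias to appear, and whether the sample complexity is linear in the width for every $L$.

## References

1. H. Mhiri, L. Monbroussou, M. Herrero-González, S. Thabet, E. Kashefi, J. Landman. Constrained and vanishing expressivity of quantum Fourier models. *Quantum* 9, 1847 (2025).
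2. M. Schuld, R. Sweke, J. J. Meyer. Effect of data encoding on the expressive power of variational quantum-machine-learning models. *Phys. Rev. A* 103, 032430 (2021).
3. A. Barthe, A. Pérez-Salinas. Gradients and frequency profiles of quantum re-uploading models. *Quantum* 8, 1523 (2024).
4. F. Paul, B. Jeevanesan, P. Jung. Asymptotics for frequency redundancies in quantum machine learning models. arXiv:2609.21916.
5. C. Duffy, M. Jastrzebski. Spectral bias in variational quantum machine learning. Preprint (2025).
6. P. Sulimov, C. Lehmann. Hidden selection rules and amplitude ceilings in quantum Fourier models. arXiv:2611.01314.
7. D. García-Martín, M. Larocca, M. Cerezo. Quantum neural networks form Gaussian processes. arXiv:2305.09957.
8. M. C. Caro et al. Encoding-dependent generalization bounds for parametrized quantum circuits. *Quantum* 5, 582 (2021).
9. M. C. Caro et al. Generalization in quantum machine learning from few training data. *Nat. Commun.* 13, 4919 (2022).
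10. E. Gil-Fuster, J. Eisert, C. Bravo-Prieto. Understanding quantum machine learning also requires rethinking generalization. *Nat. Commun.* 15, 2277 (2024).
11. P. Rodriguez-Grasa et al. A PAC-Bayesian approach to generalization for quantum models. arXiv:2603.22964.
12. G. Buzaglo et al. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. ICML 2024.
13. F. Bassetti et al. Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers. arXiv:2406.03260.
14. K. Papagiannouli, D. Trevisan, G. P. Zito. Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925.
15. Z. Kabluchko, J. Prochno. Large deviations for random matrices in the orthogonal group and Stiefel manifold with applications to random projections of product distributions. *Ann. Inst. H. Poincaré Probab. Statist.* 60 (2024).
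16. P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS 2017.
17. S. Jerbi et al. Quantum machine learning beyond kernel methods. arXiv:2110.13162.
18. S. Thabet, L. Monbroussou, E. Z. Mamon, J. Landman. When quantum and classical models disagree: learning beyond minimum norm least square. arXiv:2411.04940.
19. J. Landman et al. Classically approximating variational quantum machine learning with random Fourier features. arXiv:2210.13200.
20. E. Meckes, M. Meckes. Spectral measures of powers of random matrices. *Electron. Commun. Probab.* 18, no. 78 (2013).
21. B. Collins. Product of random projections, Jacobi ensembles and universality problems arising from free probability. *Probab. Theory Relat. Fields* 133, 315 (2005).
22. L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer (2002).

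## A Appendix: Preliminaries

### A.1 Known results

**Concentration** [20]. Let $U$ be Haar distributed on $U(N)$, and let $h$ be $\Lambda$-Lipschitz for the Frobenius norm. Then $\Pr[h(U)\ge\mathbb Eh(U)+t]\le\exp(-Nt^2/12\Lambda^2)$.

**Corner density** [21]. If $2k\le d$, a $k\times k$ corner $C$ of a Haar unitary has density proportional to $\det(I-C^\dagger C)^{d-2k}$ on the ball $\|C\|\le1$.

**Uniform convergence** [22, Theorem 9.1]. Let $\mathcal G$ be a class of functions with values in $[0,b]$. Suppose that it has a $t/8$-cover of size $N$ in the $L^1$ norm of every empirical measure. Then

$$\Pr\Big[\sup_{g\in\mathcal G}|\mathbb E_{\hat\mu}g-\mathbb E_\mu g|>t\Big]\le8N\exp(-mt^2/128b^2).$$

### A.2 Replacing the layers one at a time

Given $W$ and a tuple $T$ of contractions, let

$$\varphi_l=S_{l-1}T_{l-1}\cdots S_1T_1|0\rangle,\qquad B_l=U_l^\dagger OU_l,\qquad U_l=W_{L+1}S_L\cdots W_{l+1}S_l,$$

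with $\varphi_1=|0\rangle$ and $B_{L+1}=O$. For every $x$ we have $\|\varphi_l\|\le1$, $\|B_l\|\le1$ and $\operatorname{Tr}B_l=0$. Telescoping gives

$$f_W-f_T=\sum_{l=1}^{L+1}\Delta_l,\qquad\Delta_l=\langle W_l\varphi_l,B_lW_l\varphi_l\rangle-\langle T_l\varphi_l,B_lT_l\varphi_l\rangle. \tag{4}$$

Below, $P_E$ is the projector onto a subspace $E$, and $1\le k\le d/2$.

**Lemma 1.** Let $B$ be Hermitian and traceless with $\|B\|\le1$, and let $\|y\|\le1$. Let $z$ be uniform on a centered sphere of radius at most $1$ in a subspace of codimension $k$. Then $\langle y+z,B(y+z)\rangle-\langle y,By\rangle$ has root mean square at most $6\sqrt{k/d}$.

*Proof.* Put $N=d-k$, and let $B'$ be the compression of $B$ to the subspace. Then $|\operatorname{Tr}B'|\le k$, and

$$\mathbb E|\langle By,z\rangle|^2\le\frac1N,\qquad\mathbb E\langle z,Bz\rangle^2\le\frac{(\operatorname{Tr}B')^2+\operatorname{Tr}B'^2}{N(N+1)}\le\frac{k^2}{N^2}+\frac1N .$$

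The root mean square is thus at most $3/\sqrt N+k/N\le4\sqrt{2k/d}$. ∎

**Lemma 2.** Fix $k$-dimensional subspaces $E_l,F_l$, and let $C_l=P_{F_l}W_lP_{E_l}$. Then

$$\mathbb E\big[\|f_W-f_C\|_\mu\,\big|\,C\big]\le18L\sqrt{k/d}.$$

*Proof.* Use (4) with $T=C$. Fix $x$ and $l$, and condition on $C$ and on all layers other than $W_l$. This fixes $\varphi_l$ and $B_l$. The conditional law of $W_l$ is invariant under unitaries of $F_l^\perp$ on the left and of $E_l^\perp$ on the right.

Put $y=P_{F_l}W_l\varphi_l$. By left invariance and Lemma 1, replacing $W_l\varphi_l$ by $y$ changes the quadratic form by at most $6\sqrt{k/d}$ in root mean square. By right invariance, $y-C_l\varphi_l=P_{F_l}W_lP_{E_l^\perp}\varphi_l$ has mean squared norm at most $k/(d-k)$. Replacing $y$ by $C_l\varphi_l$ therefore adds at most $2\sqrt{2k/d}$.

Integrating over $x$ gives $\mathbb E[\|\Delta_l\|_\mu\mid C]\le9\sqrt{k/d}$. There are $L+1\le2L$ terms. ∎

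### A.3 Corners of Haar unitaries

**Lemma 3.** Let $C$ be a $k\times k$ corner of a Haar unitary, $A$ a $k\times k$ contraction, and $0<\eta\le1$. Then

$$\Pr\big[\|C-A\|\le\tfrac32\eta\big]\ge\max\Big\{(\eta/2)^{kd},\ (\eta/2)^{2k^2}e^{-\eta kd}\det(I-A^\dagger A)^d\Big\}.$$

*Proof.* Consider the set $\{(1-\eta)A+\eta X:\|X\|\le1/2\}$. It lies within $3\eta/2$ of $A$ and fills a fraction $(\eta/2)^{2k^2}$ of the unit ball. The unnormalized corner density is at most $1$. The probability of the set is therefore at least this fraction times the minimum of $\det(I-C^\dagger C)^{d-2k}$ on it.

On the set we have $\|C\|\le1-\eta/2$, so the determinant is at least $(\eta/2)^k$. This gives the first bound. For the second, note that

$$\det(I-C^\dagger C)=\det\begin{pmatrix}I&C\\C^\dagger&I\end{pmatrix}$$

is log-concave on the unit ball. On the set it is thus at least $\det(I-A^\dagger A)^{1-\eta}(3/4)^{\eta k}\ge e^{-\eta k}\det(I-A^\dagger A)$. ∎

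**Lemma 4.** Let $V$ be a Haar-random $d\times k$ isometry, and let $F$ be a fixed subspace with $\dim F\le r\le d-k$. Then

$$\mathbb E\det(I-V^\dagger P_FV)^{-(d-r-k)}\le\binom dr^k .$$

*Proof.* Enlarging $F$ only increases the left side, so assume $\dim F=r$. Write a complex Gaussian $d\times k$ matrix as $Z=V(Z^\dagger Z)^{1/2}$, where $V$ is independent of $Z^\dagger Z$. Then

$$\det(Z^\dagger P_{F^\perp}Z)=\det(I-V^\dagger P_FV)\,\det(Z^\dagger Z).$$

By Gram–Schmidt, the Gram determinant of an $N\times k$ Gaussian matrix is a product of independent Gamma variables with shapes $N,\dots,N-k+1$. Taking moments of order $-(d-r-k)$ shows that the expectation equals

$$\prod_{j=0}^{k-1}\frac{\Gamma(k-j)\,\Gamma(d-j)}{\Gamma(d-r-j)\,\Gamma(r+k-j)}=\prod_{j=0}^{k-1}\frac{\binom{d-j-1}{r}}{\binom{r+k-j-1}{r}}\le\binom dr^k.\qquad∎$$

## B Appendix: Proofs

### B.1 Proof of Theorem 1

The vectors $u=W_2^\dagger|0\rangle$ and $v=W_1|0\rangle$ are independent and uniform on the unit sphere. We have $f_W=|g|^2-1/d$, where $g(x)=\langle u,S_1(x)v\rangle$ has coefficients $g_\lambda=\langle u,P_{1,\lambda}v\rangle$.

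*Lower bound.* Work in an eigenbasis with $\lambda_1-\lambda_2=\omega$, and put $\gamma_j=\bar u_jv_j$. Then

$$c_\omega=\sum_{\lambda_j-\lambda_{j'}=\omega}\bar\gamma_j\gamma_{j'}.$$

The squared moduli of a uniform unit vector are uniform on the simplex. So the event that $|u_1|^2,|u_2|^2,|v_1|^2,|v_2|^2$ are all at least $\sqrt a$ has probability $(1-2\sqrt a)^{2(d-1)}$. On this event, $|\gamma_1\gamma_2|\ge a$.

Multiply $v_1,v_2$ by signs $\sigma_1,\sigma_2$. This preserves both the event and the law of $v$. The average of $\sigma_1\sigma_2c_\omega$ over the four choices is $\bar\gamma_1\gamma_2$, so at least one choice has $|c_\omega|\ge a$. Hence

$$\Pr[|c_\omega|\ge a]\ge\tfrac14(1-2\sqrt a)^{2d}.$$

*Upper bound.* By hypothesis we can choose integers $s$ with $sa\to\infty$ and $s\kappa\log(e/\kappa)=o(\sqrt a)$. Since $\sum_\lambda|g_\lambda|\le1$, at most $s$ eigenvalues satisfy $|g_\lambda|>1/s$. Call them heavy. The sum $F$ of their eigenspaces has dimension at most $r=s\kappa d=o(d)$.

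In the bound $|c_\omega|\le\sum_\lambda|g_\lambda||g_{\lambda+\omega}|$, the terms with a non-heavy factor contribute at most $2/s$. The graph joining eigenvalues that differ by $\omega$ is a union of paths, so it is bipartite. The remaining terms therefore contribute at most $\frac14(\sum_{\rm heavy}|g_\lambda|)^2$. By Cauchy–Schwarz,

$$|c_\omega|\le\tfrac14\|P_Fu\|^2\|P_Fv\|^2+2/s .$$

Since $(1-\alpha^2)(1-\beta^2)\le(1-\alpha\beta)^2$, the event $|c_\omega|\ge a$ implies

$$(1-\|P_Fu\|^2)(1-\|P_Fv\|^2)\le\big(1-2\sqrt{a-2/s}\big)^2 .$$

There are at most $(d+1)^s$ possibilities for $F$. A union bound, Markov's inequality and Lemma 4 with $k=1$ give

$$\Pr[|c_\omega|\ge a]\le(d+1)^s\binom dr^2\big(1-2\sqrt{a-2/s}\big)^{2(d-r-1)} .$$

As $\kappa d\ge1$, both $s\log(d+1)$ and $\log\binom dr$ are at most $s\kappa d\log(e/\kappa)=o(d\sqrt a)$. Also, $-\log(1-2\sqrt a)=\Theta(\sqrt a)$ and $d\sqrt a\to\infty$. Replacing $a$ by $a-2/s$ changes this logarithm by a factor $1+o(1)$. The two bounds therefore match. ∎

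### B.2 Proof of Theorem 2

**(a)** We build a tuple $T$ of rank $k$ from $W$, one layer at a time. Given $T_1,\dots,T_{l-1}$, let

$$\rho_l=\mathbb E_{x\sim\mu}\,\varphi_l(x)\varphi_l(x)^\dagger .$$

Let $E_l$ be spanned by $k$ leading eigenvectors of $\rho_l$, chosen by a fixed measurable rule, and put $T_l=W_lP_{E_l}$. Then $\varphi_l$ and $E_l$ depend only on $W_1,\dots,W_{l-1}$, and $B_l$ depends only on $W_{l+1},\dots,W_{L+1}$. Since $\operatorname{Tr}\rho_l\le1$,

$$\|P_{E_l^\perp}\rho_lP_{E_l^\perp}\|\le1/k. \tag{5}$$

In (4) we have $\Delta_1=0$, because $|0\rangle\in E_1$. Fix $l\ge2$, and condition on all other layers and on the restriction of $W_l$ to $E_l$. What remains is a Haar-random unitary map $U$ from $E_l^\perp$ to $(W_lE_l)^\perp$, and

$$W_l\varphi_l=T_l\varphi_l+UP_{E_l^\perp}\varphi_l .$$

Let $h(U)=\|\Delta_l\|_\mu$. Applying Lemma 1 for each $x$ gives $\mathbb Eh\le6\sqrt{k/d}\le\varepsilon/2L$. By (5),

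$$|h(U)-h(U')|\le2\Big(\mathbb E_x\|(U-U')P_{E_l^\perp}\varphi_l\|^2\Big)^{1/2}\le\frac2{\sqrt k}\,\|U-U'\|_F .$$

Concentration with $N=d-k\ge d/2$, $\Lambda^2=4/k$ and $t=\varepsilon/2L$ yields

$$\Pr\big[\|\Delta_l\|_\mu>\varepsilon/L\big]\le\exp(-\varepsilon^2kd/384L^2).$$

A union bound over $l=2,\dots,L+1$ shows that $\|f_W-f_T\|_\mu\le\varepsilon$ outside an event of the stated probability.

**(b)** Choose $k$-dimensional subspaces with $T_l=P_{F_l}T_lP_{E_l}$, and let $C_l=P_{F_l}W_lP_{E_l}$. Take any $\eta\le\varepsilon/12L$.

If $\|C_l-T_l\|\le3\eta/2$ for every $l$, then $|f_C-f_T|\le\varepsilon/2$ by (1). By Lemma 2 and admissibility, $\|f_W-f_C\|_\mu$ has conditional mean at most $\varepsilon/4$. It is thus at most $\varepsilon/2$ with conditional probability at least $1/2$. Therefore

$$\Pr\big[\|f_W-f_T\|_\mu\le\varepsilon\big]\ge\frac12\prod_{l=1}^{L+1}\Pr\big[\|C_l-T_l\|\le\tfrac32\eta\big]. \tag{6}$$

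The first bound of Lemma 3, with $\eta=\varepsilon/12L$, finishes the proof. ∎

### B.3 Proof of Theorem 3

Since $\kappa\ge1/d$, we have $d\to\infty$. Every constant $k$ is thus eventually admissible.

*Lower bound.* Choose $T$ with $f_T\in\mathcal C$ and $J(T)\le J(\mathcal C)+1/d$. Then $\sum_l\|T_l\|_F^2\le J(T)\le M+1$. Delete all singular values below $\delta/8L$. The resulting tuple $T'$ has rank $k=\lceil64L^2(M+1)/\delta^2\rceil$ and no larger cost. By (1), $|f_{T'}-f_T|\le\delta/2$.

Apply (6) to $T'$ with $\varepsilon=\delta/2$ and $\eta=1/d$. The second bound of Lemma 3 gives

$$\Pr[f_W\in\mathcal C^\delta]\ge\tfrac12\big((2d)^{-2k^2}e^{-k}\big)^{L+1}e^{-dJ(T)}=e^{-dJ(\mathcal C)-o(d)} .$$

*Upper bound.* Put

$$\varepsilon=\delta/3,\qquad k=\lceil384L^2M/\varepsilon^2\rceil,\qquad\eta=\varepsilon^2/4L^2k .$$

Let $T_l=W_lP_{E_l}$ be the tuple built in B.2(a). Then $\|f_W-f_T\|_\mu\le\varepsilon$ except with probability $Le^{-Md}$. We now truncate the ranges as well.

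- For $l\le L$, let $F_l$ be the sum of the eigenspaces with $\|P_{l,\lambda}T_l\|_F^2>\eta$. There are at most $k/\eta$ of them.
- Let $F_{L+1}$ be spanned by the eigenvectors of $O$ whose eigenvalues exceed $\varepsilon$ in modulus.

All these spaces have dimension at most

$$r=\big\lceil\max\{k\kappa d/\eta,\ \operatorname{Tr}O^2/\varepsilon^2\}\big\rceil=o(d).$$

Put $C_l=P_{F_l}T_l$. For $l\le L$, orthonormality gives

$$\mathbb E_x\|T_{l+1}S_l(x)(T_l-C_l)\|_F^2=\sum_{\lambda\text{ discarded}}\|T_{l+1}P_{l,\lambda}T_l\|_F^2\le\eta\sum_\lambda\|T_{l+1}P_{l,\lambda}\|_F^2=\eta k .$$

Replacing $T_1,\dots,T_L$ by $C_1,\dots,C_L$, in this order, thus changes the function by at most $2L\sqrt{\eta k}=\varepsilon$. Replacing the last layer changes it by at most $\varepsilon$. Outside the exceptional event we therefore have $\|f_W-f_C\|_\mu\le\delta$, and $f_W\in\mathcal C$ implies $J(C)\ge J(\mathcal C^\delta)$.

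Condition on $W_1,\dots,W_{l-1}$. This fixes $C_1,\dots,C_{l-1}$ and $E_l$, and the restriction of $W_l$ to $E_l$ is a Haar-random isometry. The space $F_l$ ranges over at most $(d+1)^{k/\eta}$ fixed candidates. Summing Lemma 4 over the candidates, and integrating out the layers from last to first, gives

$$\mathbb E\,e^{(d-r-k)J(C)}\le\left[(d+1)^{k/\eta}\binom dr^k\right]^{L+1}=e^{o(d)} .$$

Markov's inequality at level $\min\{J(\mathcal C^\delta),M\}$ completes the proof. ∎

*Proof of (3).* Put $u=T_2^\dagger|0\rangle$ and $v=T_1|0\rangle$, so that $g_\lambda=\langle u,P_{1,\lambda}v\rangle$. Then

$$J(T)\ge-\log\big[(1-\|u\|^2)(1-\|v\|^2)\big]\ge-2\log(1-\|u\|\|v\|)\ge-2\log\Big(1-\sum_\lambda|g_\lambda|\Big).$$

Equality holds for $T_1=|v\rangle\langle0|$ and $T_2=|0\rangle\langle u|$, when $P_{1,\lambda}u$ and $P_{1,\lambda}v$ are parallel and have norm $\sqrt{|g_\lambda|}$. ∎

### B.4 Classical models for narrow functions

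**Lemma 5.** For $k\le d$ and $0<\gamma\le1$, there is a finite set $\mathcal N$ of functions with values in $[-1,1]$ such that:

1. For every $T$ of rank $k$ and every distribution $\nu$, some $g\in\mathcal N$ has $\|f_T-g\|_\nu\le\gamma$.
2. $\log|\mathcal N|\le\mathrm{poly}(L/\gamma)\,nk^2$. If $L=1$, then $nk^2$ may be replaced by $nk$.
3. Each $g$ is evaluated from $\mathrm{poly}(L/\gamma)\,k$ phases with $\mathrm{poly}(L/\gamma)\,k^2$ operations.

*Proof.* Factor $T_l=X_lY_l^\dagger$ with $d\times k$ contractions $X_l,Y_l$. Define

$$a_0=Y_1^\dagger|0\rangle,\qquad M_l(x)=Y_{l+1}^\dagger S_l(x)X_l,\qquad a_l=M_la_{l-1},\qquad Q=X_{L+1}^\dagger OX_{L+1}.$$

Then $f_T=\langle a_L,Qa_L\rangle$, and all these objects have norm at most $1$. Put $\eta=\gamma/7L$.

*Sampling one layer.* In an eigenbasis $(e_j)$ of $S_l$,

$$M_l(x)=\sum_je^{-i\lambda_j\cdot x}u_jv_j^\dagger,\qquad u_j=Y_{l+1}^\dagger e_j,\quad v_j=X_l^\dagger e_j .$$

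The numbers $q_j=(\|u_j\|^2+\|v_j\|^2)/2k$ sum to at most $1$. With probability $q_j$, draw $(\lambda,u,v)=(\lambda_j,u_j/\sqrt{q_j},v_j/\sqrt{q_j})$. With the remaining probability, take $u=v=0$. The random matrix $e^{-i\lambda\cdot x}uv^\dagger$ has mean $M_l(x)$, and $\|u\|^2+\|v\|^2\le2k$. For $\|b\|\le1$,

$$\mathbb E\|uv^\dagger b\|^2\le2k\sum_j|\langle v_j,b\rangle|^2\le2k .$$

Let $b(x)$ be any function with values in the unit ball. By this second moment bound, some average $\tilde M_l$ of $s=\lceil2k/\eta^2\rceil$ draws satisfies $\|(\tilde M_l-M_l)b\|_\nu\le\eta$.

Round each pair $(u,v)$ to an $\eta/(2\sqrt{2k})$-net of the ball of radius $\sqrt{2k}$ in $\mathbb C^{2k}$. This adds an error of at most $\eta$, and the net needs at most $(9k/\eta)^{4k}$ points.

*Composing the layers.* Round $a_0$ and $Q$ to elements $b_0$ and $\tilde Q$ of $\eta$-nets of the unit ball and of the Hermitian contractions. For $l=1,\dots,L$, choose $\tilde M_l$ as above for the function $b_{l-1}$, and let $b_l$ be the projection of $\tilde M_lb_{l-1}$ onto the unit ball. Both $M_l$ and the projection are non-expanding, so

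$$\|a_l-b_l\|_\nu\le\|a_{l-1}-b_{l-1}\|_\nu+2\eta .$$

The function $g=\langle b_L,\tilde Qb_L\rangle$ is therefore within $(4L+3)\eta\le\gamma$ of $f_T$. It uses $Ls$ phases and $O(Lsk)$ operations. The logarithm of the number of possible $g$ is at most

$$Ls\big(\log d+4k\log(9k/\eta)\big)+(k^2+2k)\log(3/\eta).$$

Since $\log k\le n$, this proves the general case.

*One layer.* If $L=1$, put $v=T_1|0\rangle$ and $A=T_2^\dagger OT_2$. In an eigenbasis of $S_1$, the moduli of the Fourier coefficients of $f_T$ sum to at most

$$\sum_{j,j'}|v_j||A_{jj'}||v_{j'}|\le\|A\|_F\le\sqrt k .$$

So $f_T$ lies in the convex hull of the at most $4d^2$ functions $\pm\sqrt{2k}\cos(\omega\cdot x)$ and $\pm\sqrt{2k}\sin(\omega\cdot x)$. By the same sampling argument, some average of $\lceil2k/\gamma^2\rceil$ of them is within $\gamma$ of $f_T$. Take for $\mathcal N$ all such averages, clipped to $[-1,1]$. ∎

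### B.5 Proof of Theorem 4

Let $\beta=\lceil1536L^3\varepsilon^{-2}\log(24L/\varepsilon)\rceil$. Suppose that $\beta k$ is admissible and that an event $\mathcal A$ satisfies

$$\Pr[\mathcal A]\ge\tfrac12(\varepsilon/24L)^{2Lkd}. \tag{7}$$

Divide the bound of Theorem 2(a) at rank $\beta k$ by (7). For the width with respect to any fixed input distribution, this gives

$$\Pr\big[w_\varepsilon(f_W)>\beta k\,\big|\,\mathcal A\big]\le2L(\varepsilon/24L)^{2Lkd}\le e^{-d}. \tag{8}$$

From now on, $\mathcal A$ is the fitting event of Definition 3. We take $p\ge\beta(72L/\varepsilon)^2$, so that $\beta k$ is admissible whenever $k\le d/p$.

**(a)** Consider the functions $(f_T-f^*)^2$ with $T$ of rank $\beta k$. They take values in $[0,4]$. Lemma 5 with $\gamma=\varepsilon^2/32$ gives an $\varepsilon^2/8$-cover of this class for every empirical measure. Apply uniform convergence with $t=\varepsilon^2$. If the polynomial $p$ is large enough, then with probability at least $1-\delta$ over the sample,

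$$\big|\,\|f_T-f^*\|_\mu-\|f_T-f^*\|_{\hat\mu}\big|\le\varepsilon\qquad\text{for all }T\text{ of rank }\beta k. \tag{9}$$

Fix such a sample. By the definition of $k$ and by (9), some $T$ of rank $k$ has $\|f_T-f^*\|_{\hat\mu}\le2\varepsilon$. Theorem 2(b), applied with the distribution $\hat\mu$, shows that $\mathcal A$ satisfies (7). In particular, the typical fit is well defined.

Now apply (8) with the distribution $(\mu+\hat\mu)/2$. With conditional probability at least $1-e^{-d}$, there is a $T'$ of rank $\beta k$ with

$$\|f_W-f_{T'}\|_\mu^2+\|f_W-f_{T'}\|_{\hat\mu}^2\le2\varepsilon^2 .$$

These two norms sum to at most $2\varepsilon$. Using (9) for $T'$, we obtain

$$\|f_W-f^*\|_\mu\le\|f_W-f_{T'}\|_\mu+\varepsilon+\|f_{T'}-f_W\|_{\hat\mu}+\|f_W-f^*\|_{\hat\mu}\le6\varepsilon .$$

**(b)** Let $f^*=f_{W^*}$ with $W^*$ unitary. Let $E_l$ be the span of the states that enter $W_l^*$ at the $m$ sample points. The tuple $T_l=W_l^*P_{E_l}$ has rank $m$, and $f_T=f^*$ on the sample.

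Theorem 2(b), applied with $\hat\mu$, gives (7) with $k=m$. Then (8), applied with $\mu$, gives $w_\varepsilon(f_W)\le\beta m\le pm$ with conditional probability at least $1-e^{-d}$. If in addition $\|f_W-f^*\|_\mu\le6\varepsilon$, the triangle inequality gives $w_{7\varepsilon}(f^*)\le pm$. This is impossible when $m<w_{7\varepsilon}(f^*)/p$. ∎
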